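# A Three-Halves Law for the Optimally Tuned Doubly-Compressed Diffusion LMS at Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the doubly-compressed diffusion LMS algorithm, neighbors exchange $M$ of the $L$ entries of their estimates and $M_\nabla$ of the entries of their gradients. We ask how well it performs with the best weights, and how a communication budget should be divided between the two messages. We assume temporally independent data, symmetric combination weights, doubly stochastic gradient weights, and a common adaptation gain $\mu\to0$. Unless the regressor covariances are all equal, we also require a spectral gap of at least a constant times $\mu$. For $1\le M<L$ and $M_\nabla<L$, we prove that the smallest mean-square deviation exceeds the centralized one by $\kappa_M\mu^{3/2}+O(\mu^2)$. The constant $\kappa_M$ is given by a weighted effective-resistance problem and does not depend on $M_\nabla$. In this regime, one more estimate entry is worth more than $L-1$ gradient entries. We also show that discarding some of the received entries reduces the excess to $O(\mu^2)$.

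## I. Introduction

Diffusion strategies allow networked agents to estimate a common parameter vector from streaming data through local exchanges. In diffusion LMS, neighbors may share both estimates and gradients [2]. With doubly stochastic weights and a small step-size $\mu$, the network attains the mean-square deviation (MSD) of a centralized LMS filter to first order [3].

Several methods reduce the resulting traffic. A node may consult only some of its neighbors [4], or send only some entries of its estimate [5]. Harrane, Flamary and Richard [1] proposed the doubly-compressed diffusion LMS (DCD), in which both kinds of message are partial and missing entries are replaced by local ones. They analyzed it with the combination step switched off. They simulated the complete algorithm with Metropolis weights, and attributed its advantage over partial diffusion in part to gradient sharing. This leaves open whether a gradient entry is worth sending once the weights are chosen well.

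The closest steady-state analyses mostly concern the term of order $\mu$ for given weights. Random combination matrices are treated in [6]. For differential compression, [7] gives upper and lower bounds up to $O(\mu^{3/2})$, and [8] recovers the uncompressed first-order performance with error feedback. These two methods, like [9], [10], store auxiliary states that DCD does not use. The stationary variance without compression is expanded in [11]. To our knowledge, none of these works gives a lower bound over all weights that could decide the question.

In this paper, we analyze DCD with its combination step and minimize its MSD over symmetric combination weights and doubly stochastic gradient weights. For $1\le M<L$ and $M_\nabla<L$, under the independence assumptions of Section III and the spectral gap condition of Theorem 1, we obtain

$$\inf \mathrm{MSD}=\mathrm{MSD}_c+\sqrt{\frac{(L-M)\,K}{2MN^3}}\;\mu^{3/2}+O(\mu^2).$$

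Here $\mathrm{MSD}_c$ is the centralized value, and $K>0$ depends only on the $N$-node graph and the data statistics. This value is reached without sending any gradient. We then give two ways to do better, and close with examples.

Three ingredients have antecedents. On each coordinate, the combination step is a form of broadcast gossip [12], whose trade-off between speed and accuracy is noted in [13]. The amplification of sparsification noise by the inverse covariance appears in federated least squares [14]. The problem defining $K$ extends the effective-resistance minimization of [15].

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|z\|_T^2=z^\top Tz$, and $\|z\|_{\rm rms}^2=\mathbb E\|z\|^2$. We write $Y^+$ for the pseudo-inverse, $[Y]_{k\ell}$ for an $L\times L$ block, and $\succeq$ for the semidefinite order. The letter $c$ without indices is a positive constant that may change between occurrences. It and the constants in $O(\cdot)$ may depend on the graph, $L$, $M$, $M_\nabla$, the data statistics and any parameter declared fixed. They never depend on $\mu$ or on the weights being tuned.

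## II. Diffusion LMS and Its Doubly-Compressed Variant

### A. Data model and centralized LMS

Consider a connected undirected graph with $N\ge2$ nodes. Node $k$ observes

$$d_k(i)=u_{k,i}^\top w^o+v_k(i),\qquad w^o\in\mathbb R^L,\quad L\ge2 .$$

The regressor has covariance $R_k\succ0$ and the noise has variance $\sigma_k^2>0$. Let $\bar R=\frac1N\sum_kR_k$ and $\bar S=\frac1N\sum_k\sigma_k^2R_k$. An LMS filter that averages all $N$ gradients with step-size $\mu$ has deviation $\mathrm{MSD}_c+O(\mu^2)$, where

$$\mathrm{MSD}_c=\frac{\mu}{2N}\operatorname{tr}(\bar R^{-1}\bar S).$$

### B. Doubly-compressed diffusion LMS

Let $H_{k,i}$ and $Q_{k,i}$ be diagonal binary masks with $M$ and $M_\nabla$ ones. The algorithm of [1] is

$$\begin{aligned}
g_{\ell k,i}&=Q_{\ell,i}u_{\ell,i}\big[d_\ell(i)-u_{\ell,i}^\top\big(H_{k,i}w_{k,i-1}+(I-H_{k,i})w_{\ell,i-1}\big)\big]\\
&\quad+(I-Q_{\ell,i})u_{k,i}\big[d_k(i)-u_{k,i}^\top w_{k,i-1}\big],\\
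\psi_{k,i}&=w_{k,i-1}+\mu_k\textstyle\sum_\ell c_{\ell k}\,g_{\ell k,i},\\
w_{k,i}&=a_{kk}\psi_{k,i}+\textstyle\sum_{\ell\ne k}a_{\ell k}\big[H_{\ell,i}w_{\ell,i-1}+(I-H_{\ell,i})\psi_{k,i}\big].
\end{aligned}$$

It sends $M+M_\nabla$ scalars in each direction of each link. Put $p=M/L$ and $q=M_\nabla/L$. We assume $1\le M<L$ unless stated otherwise.

A *tuning* is a pair of nonnegative doubly stochastic matrices $A=(a_{\ell k})$ and $C=(c_{\ell k})$, with $A$ symmetric, whose off-diagonal entries vanish outside the edges of the graph. We write

$$\Delta=I-A,\qquad \Gamma=I-C^\top,\qquad \gamma=q\|\Gamma\|.$$

The Laplacian $\Delta$ has eigenvalues $0=\delta_1\le\dots\le\delta_N$ and orthonormal eigenvectors $f_j$, with $f_1=\mathbf 1/\sqrt N$. Its spectral gap is $\delta=\delta_2$.

On average, the combination step keeps a fraction $1-p+pa_{kk}$ of the adaptation increment. Tunings must be compared at the same adaptation gain $\mu$, so we set

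$$\mu_k=\frac{\mu}{1-p+pa_{kk}}. \tag{1}$$

## III. Optimal Tuning of the Doubly-Compressed Diffusion LMS

We use the independence assumptions of [1] in the following form. Fourth-order moments are not approximated.

**Assumption 1.** The regressors and noises are zero-mean, i.i.d. in time, independent across nodes and independent of each other. The regressors have finite fourth moments.

**Assumption 2.** Each mask is uniform among those with the prescribed number of ones. All masks are independent of each other and of the data.

Let $x$ stack the errors $x_k=w^o-w_{k,i-1}$, and let $x'$ be the same vector one iteration later. We drop the time index and introduce

$$\mathcal R=\operatorname{diag}\{R_k\},\qquad \mathcal S=\operatorname{diag}\{\sigma_k^2R_k\},\qquad D=p\,\Delta\otimes I_L,$$
$$U=f_1\otimes I_L,\qquad J=I-UU^\top,\qquad \Pi=I-U\bar R^{-1}U^\top\mathcal R,\qquad y_j=(f_j^\top\otimes I_L)x .$$

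With $s_k=u_kv_k$, substituting the data model gives

$$x_k'=x_k+\sum_{\ell\ne k}a_{\ell k}H_\ell(x_\ell-x_k)-\mu F_k\big[(\mathcal Kx)_k+(\mathcal Vs)_k\big], \tag{2}$$

where

$$\begin{aligned}
F_k&=\Big(I-\textstyle\sum_{\ell\ne k}a_{\ell k}H_\ell\Big)\Big/(1-p+pa_{kk}),\\
(\mathcal Kx)_k&=\textstyle\sum_\ell c_{\ell k}\big[Q_\ell u_\ell u_\ell^\top\big(H_kx_k+(I-H_k)x_\ell\big)+(I-Q_\ell)u_ku_k^\top x_k\big],\\
(\mathcal Vs)_k&=s_k+\textstyle\sum_\ell c_{\ell k}Q_\ell(s_\ell-s_k).
\end{aligned}$$

The matrix $\mathcal F=\operatorname{diag}\{F_k\}$ satisfies $\mathbb E\mathcal F=I$ and $\|\mathcal F-I\|\le L\|\Delta\|$.

### A. Mean weight behavior analysis

The factor $F_k$ involves only the masks $H_\ell$ with $\ell\neq k$, so it is independent of the $k$-th block row of $\mathcal K$. Hence $\mathbb E\{x'\mid x\}=\mathcal Bx$, where

$$\mathcal B=I-D-\mu(\mathcal R+\mathcal E),\qquad (\mathcal Ex)_k=q\sum_{\ell\ne k}c_{\ell k}\big[R_\ell\big(px_k+(1-p)x_\ell\big)-R_kx_k\big].$$

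Since $C$ is doubly stochastic,

$$\|\mathcal E\|=O(\gamma),\qquad U^\top\mathcal EU=\frac qN\sum_{k,\ell}c_{\ell k}(R_\ell-R_k)=0. \tag{3}$$

Thus $U^\top\mathcal BU=I-\mu\bar R$ for every tuning, as for the centralized filter. When all $R_k$ equal $R$, we also have

$$\Pi=J,\qquad \mathcal E=-q(1-p)\,\Gamma\otimes R=J\mathcal EJ. \tag{4}$$

### B. Mean-square error behavior analysis

Write (2) as $x'=\mathcal Bx+\xi-\mu\mathcal F\mathcal Vs$, with $\xi=\xi^c+\xi^g$ and

$$\xi^c_k=\sum_{\ell\neq k}a_{\ell k}(H_\ell-pI)(x_\ell-x_k),\qquad \xi^g=-\mu(\mathcal F\mathcal K-\mathcal R-\mathcal E)x .$$

The three terms of $x'$ are uncorrelated. Call a tuning *stable* if the linear part of the recursion for $\mathbb E\{xx^\top\}$ has spectral radius below one. The second moment then converges to a matrix $X$, and $\mathrm{MSD}=\operatorname{tr}X/N$. Taking $x$ with second moment $X$, we get

$$X=\mathcal BX\mathcal B^\top+\Xi+\mu^2\Omega,\qquad \Xi=\mathbb E\{\xi\xi^\top\},\quad\Omega=\mathbb E\{\mathcal F\mathcal V\mathcal S\mathcal V^\top\mathcal F\}. \tag{5}$$

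Let $\operatorname{dg}(Y)$ be the diagonal part of $Y$, and define

$$T=\frac{L\operatorname{dg}(\bar R^{-1})-\bar R^{-1}}{L-1},\qquad \Lambda=\operatorname{diag}\{\sigma_k^2\operatorname{tr}(TR_k)\},\qquad \Omega_0=\mathbb E\{\mathcal V\mathcal S\mathcal V^\top\}.$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *The matrices $T$ and $\Lambda$ are positive definite, and*

$$\Omega\succeq\Omega_0,\qquad \Omega=\Omega_0+O(\|\Delta\|^2),\qquad \Omega_0=\mathcal S+O(\gamma), \tag{6}$$
$$\operatorname{tr}(\bar R^{-1}U^\top\Omega_0U)=\operatorname{tr}(\bar R^{-1}\bar S)+\frac{q(1-q)}N\operatorname{tr}(\Gamma^\top\Lambda\Gamma). \tag{7}$$

*For any square-integrable $x$ independent of the current data and masks, and with $H=(H_1,\dots,H_N)$,*

$$\|\xi^c\|_{\rm rms}=O(\|\Delta\|\,\|Jx\|_{\rm rms}),\qquad \|\xi^g\|_{\rm rms}=O(\mu\|x\|_{\rm rms}), \tag{8}$$
$$\|\mathbb E\{\xi^g\mid x,H\}\|_{\rm rms}=O\big(\mu\|\Delta\|\,\|x\|_{\rm rms}+\mu\|Jx\|_{\rm rms}\big), \tag{9}$$
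$$\mathbb E\|U^\top\xi^c\|^2_{\bar R^{-1}}=\frac{p(1-p)}N\sum_j\delta_j^2\,\mathbb E\|y_j\|_T^2 . \tag{10}$$

When $q<1$, the last term of (7) is at least $c\gamma^2$.

We use a weighted variance relation, as in [2]. The weight that isolates $\operatorname{tr}X$ is $P=G^{-1}$, where $G=D+\mu\mathcal R$.

**Lemma 2.** *We have $P=P_0+P_1$, where $P_0=\mu^{-1}U\bar R^{-1}U^\top$ and $P_1=\Pi(D+\mu\Pi^\top\mathcal R\Pi)^+\Pi^\top$. If $\delta\ge\mu$, then*

$$\|P_1\|=O(1/\delta),\quad \operatorname{tr}P_1\ge c/\delta,\quad P_1=\Pi D^+\Pi^\top+O(\mu/\delta^2),\quad P\succeq cD^+. \tag{11}$$

We draw three consequences from (5). First, multiply it by $P$, take traces, and use $\mathcal B=I-G-\mu\mathcal E$. This gives the exact identity

$$2\operatorname{tr}X=\mu^2\operatorname{tr}(P\Omega)+\operatorname{tr}(P\Xi)-2\mu\operatorname{tr}(P\mathcal EX)+\rho, \tag{12}$$
$$\rho=\operatorname{tr}(GX)+\mu^2\operatorname{tr}(\mathcal E^\top P\mathcal EX)+2\mu\operatorname{tr}(\mathcal EX).$$

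Second, multiply (5) by $J$ on the left and by $U$ on the right. With $Z=JXU$,

$$DZ=J\Xi U+O(\mu\operatorname{tr}X+\mu^2). \tag{13}$$

By (3), $\mu\operatorname{tr}(P_0\mathcal EX)=\operatorname{tr}(\bar R^{-1}U^\top\mathcal EZ)$. Therefore, if $\delta\ge\mu$,

$$\mu\operatorname{tr}(P\mathcal EX)=O\big(\gamma\|Z\|+\gamma\mu\operatorname{tr}X/\delta\big). \tag{14}$$

Third, multiply (5) by $f_jf_j^\top\otimes T$ and take traces:

$$p\delta_j(2-p\delta_j)\,\mathbb E\|y_j\|_T^2=\operatorname{tr}\big((f_jf_j^\top\otimes T)(\Xi+\mu^2\Omega)\big)+O\big(\mu\|\mathbb E\{y_jx^\top\}\|+\mu^2\operatorname{tr}X\big). \tag{15}$$

We can now evaluate the MSD when the Laplacian is of order $\sqrt\mu$.

**Proposition 1.** *Fix $b\ge1$ and let $0\le M_\nabla\le L$. For small $\mu$, every tuning with*

$$\sqrt\mu/b\le\delta\le\|\Delta\|\le b\sqrt\mu \tag{16}$$

*is stable and satisfies*

$$\begin{aligned}
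\mathrm{MSD}=\mathrm{MSD}_c&+\frac{\mu q(1-q)}{2N^2}\operatorname{tr}(\Gamma^\top\Lambda\Gamma)+\frac{\mu^2}{2pN}\operatorname{tr}\big((\Delta^+\otimes I)\Pi^\top\Omega_0\Pi\big)\\
&+\frac{\mu(1-p)}{4N^2}\operatorname{tr}\big((\Delta\otimes T)\Omega_0\big)+O(\gamma\mu^{3/2}+\mu^2).
\end{aligned}\tag{17}$$

*If all $R_k$ are equal, the remainder is $O(\mu^2)$.*

*Proof.* For deterministic $x$ and small $\mu$, we have $\|(I-D)x\|^2\le\|x\|^2-p\delta\|Jx\|^2$. By (3),

$$x^\top(I-D)(\mathcal R+\mathcal E)x=\|U^\top x\|^2_{\bar R}+O(\|Jx\|\,\|x\|)\ge c\|x\|^2-O(\|Jx\|^2). \tag{18}$$

By (8), $\mathbb E\|\xi\|^2=O(\mu\|Jx\|^2+\mu^2\|x\|^2)$. Together these give

$$\mathbb E\|\mathcal Bx+\xi\|^2\le(1-c\mu)\|x\|^2-c\sqrt\mu\,\|Jx\|^2,$$

which proves stability. The trace of (5), followed by (8) and (13), now yields

$$\operatorname{tr}X=O(\mu),\quad \operatorname{tr}(JXJ)=O(\mu^{3/2}),\quad \operatorname{tr}\Xi=O(\mu^{5/2}),\quad \|Z\|=O(\mu^{3/2}).$$

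In particular, $\|JX\|=O(\mu^{3/2})$.

We evaluate the terms of (12). Both $\rho$ and $\operatorname{tr}(P_1\Xi)$ are $O(\mu^2)$. By (14), $\mu\operatorname{tr}(P\mathcal EX)=O(\gamma\mu^{3/2})$. Under (4), this term equals $\mu\operatorname{tr}(P_1\mathcal EJXJ)=O(\mu^2)$. By (6) and (11),

$$\mu^2\operatorname{tr}(P\Omega)=\mu\operatorname{tr}(\bar R^{-1}U^\top\Omega_0U)+\mu^2\operatorname{tr}(D^+\Pi^\top\Omega_0\Pi)+O(\mu^2).$$

It remains to evaluate $\operatorname{tr}(P_0\Xi)=\mu^{-1}\mathbb E\|U^\top\xi\|_{\bar R^{-1}}^2$. By (8), $\|\xi^c\|_{\rm rms}=O(\mu^{5/4})$ and $\mathbb E\|\xi^g\|^2=O(\mu^3)$. The vector $\xi^c$ is a function of $(x,H)$, and (9) is $O(\mu^{7/4})$. The cross term between $\xi^c$ and $\xi^g$ is therefore $O(\mu^3)$ as well. Next, (15) reduces to

$$2p\delta_j\,\mathbb E\|y_j\|_T^2=\mu^2\operatorname{tr}\big((f_jf_j^\top\otimes T)\Omega_0\big)+O(\mu^{5/2}),\qquad j\ge2 .$$

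Multiplying by $\delta_j$, summing over $j$ and using (10), we obtain

$$\operatorname{tr}(P_0\Xi)=\frac{\mu(1-p)}{2N}\operatorname{tr}\big((\Delta\otimes T)\Omega_0\big)+O(\mu^2).$$

Substituting into (12) and using (7) proves (17). ∎

The three corrections in (17) have distinct origins. The first is noise that the gradient masks add to the network average. The second comes from disagreement between nodes, and decreases as $\Delta$ is scaled up. The third is disagreement that the estimate masks transfer into the average, and increases as $\Delta$ is scaled up.

### C. Optimal weights and division of the budget

A lower bound must also cover the tunings outside (16), including those whose weights have several different scales. We show that none of them is competitive.

**Proposition 2.** *Let $M_\nabla<L$. There is a constant $\tau_0\ge1$ with the following property. For each fixed $\kappa>0$ there is $b$ such that, for small $\mu$, every stable tuning with*

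$$\delta\ge\tau_0\mu\qquad\text{and}\qquad\mathrm{MSD}\le\mathrm{MSD}_c+\kappa\mu^{3/2}$$

*satisfies (16). If all $R_k$ are equal, the condition $\delta\ge\tau_0\mu$ can be dropped.*

*Proof.* For small $\mu$ we have $\operatorname{tr}X\le\mu\operatorname{tr}(\bar R^{-1}\bar S)$, a bound free of $\kappa$. Put $r=\mu/\delta\le1/\tau_0$ and $e=\operatorname{tr}(P\Xi)\ge0$.

*Lower bound on $\delta$.* By Lemma 2, $\mathbb E\|U^\top\xi\|^2=O(\mu e)$ and

$$\mathbb E\|D^+\xi\|^2\le\|D^+\|\operatorname{tr}(D^+\Xi)=O(e/\delta).$$

The Cauchy–Schwarz inequality gives $\|D^+\Xi U\|=O(\sqrt r\,e)$. Hence $\|Z\|=O(\sqrt r\,e+r\mu)$ by (13). Since $\gamma\le2$ and $2\gamma\sqrt r\le\gamma^2+r$, relation (14) yields

$$\mu\operatorname{tr}(P\mathcal EX)=O(\sqrt r)\,\big[e+\mu(\gamma^2+r)\big]. \tag{19}$$

By (6) and (7), $\mu^2\operatorname{tr}(P_0\Omega)\ge2N\,\mathrm{MSD}_c+c\mu\gamma^2$. Also by (6), there is a constant $\gamma_0>0$ such that $\Omega\succeq cI$ whenever $\gamma\le\gamma_0$. In that case (11) gives $\mu^2\operatorname{tr}(P_1\Omega)\ge c\mu r$. Otherwise $r\le1\le\gamma^2/\gamma_0^2$. In both cases,

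$$\mu^2\operatorname{tr}(P\Omega)\ge2N\,\mathrm{MSD}_c+c\mu(\gamma^2+r).$$

The first two terms of $\rho$ are nonnegative, so $\rho\ge-O(\mu^2)$. For $\tau_0$ large enough, (19) is absorbed by the positive terms of (12), and

$$2N(\mathrm{MSD}-\mathrm{MSD}_c)\ge c\mu(\gamma^2+r)+e/2-O(\mu^2).$$

It follows that $\gamma^2+r=O(\sqrt\mu)$ and $e=O(\mu^{3/2})$. In particular, $\delta\ge c\sqrt\mu$ and $\Omega\succeq cI$.

*Upper bound on $\|\Delta\|=\delta_N$.* We now have $\mathbb E\|U^\top\xi\|^2=O(\mu^{5/2})$ and $\mathbb E\|\xi^g\|^2=O(\mu^3)$. By (10),

$$\delta_N^2\,\mathbb E\|y_N\|^2=O(\mu^{5/2}).$$

Since $\delta_N\ge c\sqrt\mu$, this gives $\mathbb E\|y_N\|^2=O(\mu^{3/2})$, so the remainder in (15) is $O(\mu^{9/4})$. Relation (15) then implies $\delta_N\mathbb E\|y_N\|^2\ge c\mu^2$. Dividing the two bounds gives $\delta_N=O(\sqrt\mu)$.

*Equal covariances.* By (4), $U^\top\mathcal B=(I-\mu R)U^\top$. Multiply (5) by $UR^{-1}U^\top$ and take traces:

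$$2\mu\operatorname{tr}(U^\top XU)=\mu^2\operatorname{tr}(RU^\top XU)+\operatorname{tr}\big(R^{-1}U^\top(\Xi+\mu^2\Omega)U\big).$$

By (6) and (7), every stable tuning therefore satisfies, for any $\mu>0$,

$$\mathrm{MSD}\ge\mathrm{MSD}_c+\frac{\mu q(1-q)}{2N^2}\operatorname{tr}(\Gamma^\top\Lambda\Gamma)+\frac1N\operatorname{tr}(JXJ). \tag{20}$$

The hypothesis on the MSD forces $\gamma^2=O(\sqrt\mu)$ and $\mathbb E\|y_2\|^2=O(\mu^{3/2})$. As above, (15) gives $\delta\,\mathbb E\|y_2\|^2\ge c\mu^2$. Thus $\delta\ge c\sqrt\mu\ge\tau_0\mu$ holds automatically for small $\mu$. ∎

Define the $N\times N$ matrix $V$ and the number $K$ by

$$V_{k\ell}=\operatorname{tr}[\Pi^\top\mathcal S\Pi]_{k\ell},\qquad K=\min_\Delta\ \operatorname{tr}(\Delta^+V)\operatorname{tr}(\Delta\Lambda). \tag{21}$$

The minimum is over Laplacians of nonnegative edge weights on the graph with $\delta>0$. The matrix $V$ is positive semidefinite with kernel spanned by $\mathbf 1$, because $\ker\Pi$ is the range of $U$.

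The product in (21) is scale invariant, so we may impose $\operatorname{tr}(\Delta\Lambda)=1$. On this simplex of edge weights, $\operatorname{tr}(\Delta^+V)$ is convex and continuous where $\delta>0$, and it is at least $c/\delta$. The minimum is therefore positive and attained. Let $\Delta_\star$ be a minimizer.

**Theorem 1.** *Let Assumptions 1 and 2 and the normalization (1) hold, with $1\le M<L$ and $0\le M_\nabla<L$. Fix $\tau\ge\tau_0$. As $\mu\to0$, the infimum of the MSD over stable tunings with $\delta\ge\tau\mu$ is*

$$\mathrm{MSD}^\star=\mathrm{MSD}_c+\kappa_M\,\mu^{3/2}+O(\mu^2),\qquad \kappa_M=\sqrt{\frac{(L-M)\,K}{2MN^3}} . \tag{22}$$

*It is attained up to $O(\mu^2)$ by*

$$C=I,\qquad A=I-\sqrt{\frac{2N\mu\operatorname{tr}(\Delta_\star^+V)}{p(1-p)\operatorname{tr}(\Delta_\star\Lambda)}}\;\Delta_\star . \tag{23}$$

*If all $R_k$ are equal, (22) also holds for the infimum over all stable tunings.*

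*Proof.* Under (16), replacing $\Omega_0$ by $\mathcal S$ in (17) costs $O(\gamma\mu^{3/2})$. Hence

$$\begin{aligned}
\mathrm{MSD}-\mathrm{MSD}_c={}&\frac{\mu^2\operatorname{tr}(\Delta^+V)}{2pN}+\frac{\mu(1-p)\operatorname{tr}(\Delta\Lambda)}{4N^2}\\
&+\frac{\mu q(1-q)}{2N^2}\operatorname{tr}(\Gamma^\top\Lambda\Gamma)+O(\gamma\mu^{3/2}+\mu^2).
\end{aligned}$$

By the arithmetic-geometric mean inequality, the first line is at least $\kappa_M\mu^{3/2}$, with equality for (23). For small $\mu$, (23) is a tuning with $\gamma=0$ that satisfies (16) and $\delta\ge\tau\mu$. This proves the upper bound.

For the lower bound, it suffices to consider tunings with $\mathrm{MSD}\le\mathrm{MSD}_c+(\kappa_M+1)\mu^{3/2}$. By Proposition 2, they satisfy (16) with a common $b$. The second line is then at least $c\mu\gamma^2-O(\gamma\mu^{3/2}+\mu^2)$, which is at least $-O(\mu^2)$ for every $\gamma$. ∎

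Partial gradients thus improve the optimum by at most $O(\mu^2)$. In contrast, $\kappa_M$ is strictly decreasing in $M$, and Theorem 3 below gives an excess of $O(\mu^2)$ for $M=L$. For the tunings of Theorem 1 and small $\mu$, two conclusions follow:

- The pair $(M+1,0)$ achieves a strictly smaller MSD than $(M,L-1)$.
- For any fixed budget $M+M_\nabla\le L$, the unique best division is $M_\nabla=0$.

### D. Two ways to improve on the three-halves law

The factor $q(1-q)$ in (17) vanishes for complete gradients. The next result shows that the hypothesis $M_\nabla<L$ is needed on every graph.

**Theorem 2.** *Let Assumptions 1 and 2 and (1) hold, with all $R_k$ equal, $1\le M<L$ and $M_\nabla=L$. Let $\delta_\star$ be the spectral gap of $\Delta_\star$. Take $A$ as in (23) and $C=I-\Delta_\star/\|\Delta_\star\|$. For small $\mu$, this tuning is stable and*

$$\mathrm{MSD}\le\mathrm{MSD}_c+\Big(1-\frac{\delta_\star}{\|\Delta_\star\|}\Big)^2\kappa_M\,\mu^{3/2}+O(\mu^2).$$

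*Proof.* Here $\mathcal V=C\otimes I$ and $\Omega_0=C\Sigma C\otimes R$, where $\Sigma=\operatorname{diag}\{\sigma_k^2\}$. The remainder in (17) is $O(\mu^2)$. Its two remaining traces are positive multiples of

$$\sum_{j\ge2}\delta_j^{\mp1}\,(1-\delta_j/\delta_N)^2\,f_j^\top\Sigma f_j .$$

For $C=I$, the factors $(1-\delta_j/\delta_N)^2$ are replaced by one. Each of these factors is at most $(1-\delta_\star/\|\Delta_\star\|)^2$. ∎

The third correction in (17) arises because the combination step does not preserve the network average. In [9], the average is preserved by storing copies of the neighbors' estimates. Here no memory is needed if node $k$ uses a received entry only when it has just sent the same entry itself:

$$w_{k,i}=w_{k,i-1}+\mu u_{k,i}\big[d_k(i)-u_{k,i}^\top w_{k,i-1}\big]+\sum_{\ell\ne k}a_{\ell k}H_{k,i}H_{\ell,i}(w_{\ell,i-1}-w_{k,i-1}). \tag{24}$$

The messages are those of DCD with $M_\nabla=0$. For $M=L$, (24) is DCD itself with $C=I$ and step-sizes (1).

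**Theorem 3.** *Let Assumptions 1 and 2 hold, with $1\le M\le L$. Fix a symmetric stochastic $A$ on the graph, with positive diagonal and $\delta>0$. For small $\mu$, recursion (24) is stable and $\mathrm{MSD}=\mathrm{MSD}_c+O(\mu^2)$.*

*Proof.* The error obeys $x'=(I-\widehat D-\mu\widehat{\mathcal R})x-\mu s$, where $\widehat{\mathcal R}=\operatorname{diag}\{u_ku_k^\top\}$. On each coordinate, $\widehat D$ is the Laplacian of a random weighted subgraph. Thus

$$0\preceq\widehat D\preceq\Delta\otimes I,\qquad \widehat DU=0,\qquad D:=\mathbb E\widehat D=p^2\Delta\otimes I .$$

The positive diagonal of $A$ gives $\|\Delta\|<2$, and

$$\mathbb E\|(I-\widehat D)x\|^2\le\|x\|^2-(2-\|\Delta\|)\,x^\top Dx$$

for deterministic $x$. Using (18) with $\mathcal E=0$, we get

$$\mathbb E\|(I-\widehat D-\mu\widehat{\mathcal R})x\|^2\le(1-c\mu)\|x\|^2-c\|Jx\|^2 .$$

So the recursion is stable, with $\operatorname{tr}X=O(\mu)$ and $\operatorname{tr}(JXJ)=O(\mu^2)$.

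Lemma 2 and (12) apply with this $D$, with $\mathcal E=0$ and $\Omega=\mathcal S$, and with $\xi=(D-\widehat D)x+\mu(\mathcal R-\widehat{\mathcal R})x$. We have $\operatorname{tr}\Xi=O(\mu^2)$ and $\|P_1\|=O(1)$. Since $U^\top(D-\widehat D)=0$, we also have $\mathbb E\|U^\top\xi\|^2=O(\mu^3)$. Every term on the right of (12) is then $O(\mu^2)$, except $\mu^2\operatorname{tr}(P_0\mathcal S)=2N\,\mathrm{MSD}_c$. ∎

For small enough $\mu$, recursion (24) with a single entry per message therefore beats every tuning covered by Theorem 1, even with $M=M_\nabla=L-1$.

## IV. Examples

*1) Example 1: identical nodes.* Let $R_k=R$ and $\sigma_k=\sigma$. Then $V=\sigma^2\operatorname{tr}R\,(I-\mathbf 1\mathbf 1^\top/N)$ and $\Lambda=\sigma^2\Psi I$, where

$$\Psi=\frac{L}{L-1}\Big(\sum_{j=1}^L (R)_{jj}(R^{-1})_{jj}-1\Big).$$

Theorem 1 becomes

$$\frac{\mathrm{MSD}^\star}{\mathrm{MSD}_c}=1+\sqrt{\frac{2\mu\,(L-M)\,\Psi K_0\operatorname{tr}R}{MNL^2}}+O(\mu),\qquad K_0=\min_\Delta\ \operatorname{tr}\Delta\,\operatorname{tr}\Delta^+ .$$

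Since $N\operatorname{tr}\Delta^+$ is the total effective resistance, finding $K_0$ is the problem of [15]. By convexity, equal weights are optimal on edge-transitive graphs. This gives $K_0=(N-1)^2$ for the complete graph and $K_0=N(N^2-1)/6$ for the ring.

*2) Example 2: trees with arbitrary data.* Let $\chi_{k\ell}$ be the indicator vector of one side of the edge $\{k,\ell\}$. Flows on a tree are determined by their sources, so

$$\operatorname{tr}(\Delta^+V)=\sum_{\{k,\ell\}}\frac{\chi_{k\ell}^\top V\chi_{k\ell}}{a_{k\ell}},\qquad \operatorname{tr}(\Delta\Lambda)=\sum_{\{k,\ell\}}a_{k\ell}(\Lambda_{kk}+\Lambda_{\ell\ell}).$$

The Cauchy–Schwarz inequality and its equality case give

$$\sqrt K=\sum_{\{k,\ell\}}\sqrt{(\Lambda_{kk}+\Lambda_{\ell\ell})\,\chi_{k\ell}^\top V\chi_{k\ell}} .$$

*3) Example 3: correlated regressors.* Take identical nodes with $(R)_{mn}=\alpha^{|m-n|}$. The tridiagonal form of $R^{-1}$ gives $\Psi/L=(1+\alpha^2)/(1-\alpha^2)$. Consider a ring of ten nodes with Metropolis gradient weights $c_{\ell k}=1/3$, with $L$ even and $M_\nabla=L/2$. By (20), every stable choice of $A$ satisfies

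$$\mathrm{MSD}\ge\Big(1+\frac{\Psi}{6L}\Big)\mathrm{MSD}_c .$$

For $\alpha=0.99$ the factor exceeds $17$, while non-cooperative LMS has deviation $10\,\mathrm{MSD}_c+O(\mu^2)$. For small $\mu$, sharing half of each gradient with these weights is worse than not communicating.

## V. Conclusion

We determined the first two terms of the best steady-state MSD of DCD over symmetric combination weights and doubly stochastic gradient weights. When both messages are incomplete, the optimal link weights scale as $\sqrt\mu$, the excess over centralized LMS scales as $\mu^{3/2}$, and gradient entries do not affect its constant. Keeping only reciprocated entries reduces the excess to $O(\mu^2)$ with no additional traffic.

These results are asymptotic in $\mu$ for a fixed network and filter length. They do not cover non-symmetric combination matrices or, for unequal covariances, spectral gaps below $\tau_0\mu$. They also do not address the transient, energy-limited experiment of [1].

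## VI. Appendix

### A. Proof of Lemma 1

*1) Mask moments.* The diagonal entries of a mask $H_k$ have variance $p(1-p)$ and pairwise covariance $-p(1-p)/(L-1)$. The same holds for $Q_k$ with $q$ in place of $p$. Hence

$$\mathbb E\{(H_k-pI)\bar R^{-1}(H_k-pI)\}=p(1-p)T,\qquad \mathbb E\{(Q_k-qI)\bar R^{-1}(Q_k-qI)\}=q(1-q)T. \tag{25}$$

For $Y\succ0$, the matrix $\operatorname{dg}(Y)^{-1/2}Y\operatorname{dg}(Y)^{-1/2}$ is positive definite with trace $L\ge2$. Its eigenvalues are therefore below $L$. This shows that $T\succ0$, and so $\Lambda\succ0$.

*2) Term $\Omega$.* The matrices $\mathcal F$ and $\mathcal V$ are independent and $\mathbb E\mathcal F=I$. Thus

$$\Omega=\Omega_0+\mathbb E\{(\mathcal F-I)\Omega_0(\mathcal F-I)\}.$$

If $q=0$, then $\mathcal V=I$. Otherwise $q\ge1/L$ and $\|\mathcal V-I\|=O(\|\Gamma\|)=O(\gamma)$. This proves (6).

Because $C$ is doubly stochastic,

$$\sum_k(\mathcal Vs)_k=\sum_\ell\Big(I+\sum_m\Gamma_{\ell m}(Q_m-qI)\Big)s_\ell .$$

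The $s_\ell$ are uncorrelated, have covariances $\sigma_\ell^2R_\ell$, and are independent of the masks. The matrices $Q_m-qI$ are independent and centered. By (25), the mean square of this sum with weight $\bar R^{-1}$ is

$$N\operatorname{tr}(\bar R^{-1}\bar S)+q(1-q)\sum_{\ell,m}\Gamma_{\ell m}^2\Lambda_{\ell\ell}.$$

Dividing by $N$ gives (7).

*3) Term $\xi$.* The bounds (8) follow from $a_{\ell k}\le\|\Delta\|$ for $\ell\ne k$, from $\|\mathcal F\|\le L$, and from the finite fourth moments. Averaging over the regressors and the gradient masks gives

$$\big(\mathbb E\{\mathcal K\mid H\}x\big)_k=\big((\mathcal R+\mathcal E)x\big)_k+q\sum_\ell c_{\ell k}R_\ell(H_k-pI)(x_k-x_\ell).$$

The last sum is $O(\|Jx\|)$. Since $\mathcal F$ is a function of $H$ with $\mathcal F=I+O(\|\Delta\|)$, we obtain (9).

Finally, the symmetry of $A$ gives

$$U^\top\xi^c=\frac1{\sqrt N}\sum_m(H_m-pI)\big((\Delta\otimes I)x\big)_m .$$

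Given $x$, the summands are independent and centered. Applying (25) and diagonalizing $\Delta$ proves (10). ∎

### B. Proof of Lemma 2

We have $\Pi U=0$, $J\Pi=J$, $D\Pi=D$ and $U^\top\mathcal R\Pi=0$. Let the columns of $U_\perp$ be an orthonormal basis of the range of $J$. The matrix $\Theta=[\,U,\ \Pi U_\perp]$ is invertible, and

$$\Theta^\top G\Theta=\operatorname{diag}\big\{\mu\bar R,\ U_\perp^\top(D+\mu\Pi^\top\mathcal R\Pi)U_\perp\big\}.$$

Inverting this relation gives $P=P_0+P_1$.

The second block dominates $U_\perp^\top DU_\perp$ and differs from it by $O(\mu)$. Its smallest eigenvalue therefore lies between $p\delta$ and $p\delta+O(\mu)$. This gives $\|P_1\|=O(1/\delta)$ and, for $\delta\ge\mu$,

$$\operatorname{tr}P_1\ge\operatorname{tr}(JP_1J)=\operatorname{tr}\big[(D+\mu\Pi^\top\mathcal R\Pi)^+\big]\ge c/\delta .$$

The resolvent identity gives $P_1=\Pi D^+\Pi^\top+O(\mu/\delta^2)$. Finally, the nonzero eigenvalues of $D$ are at least $p\mu$, so

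$$P\succeq(D+\mu\|\mathcal R\|I)^{-1}\succeq(1+\|\mathcal R\|/p)^{-1}D^+ . \qquad ∎$$
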